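\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\tilde{O}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\para}[1]{\smallskip\par\noindent{\bf #1.}}

\title{Locally Private Projective Clustering in $\Theta(j^2)$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

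\begin{document}
\maketitle

\begin{abstract}
Projective clustering asks for $k$ affine subspaces of dimension $j$ that best fit $n$ points. Its two extreme cases, $k$-means and PCA, can be solved in one round of local differential privacy with additive error about $\sqrt n$. We determine how much interaction the general problem needs. For fixed, sufficiently large $k$, the optimal one-round additive error is $n^{\max\{1/2,\,1-2/j\}}$ up to logarithmic factors, so one round reaches $\sqrt n$ if and only if $j\le4$. With $r$ rounds, the optimal error is $n^{1-\Theta(\sqrt r/j)}$ until it reaches $\sqrt n$, and $\Theta(j^2)$ rounds are necessary and sufficient to get there. Our algorithms have ratio $1+\alpha$, and their error grows at most as the square root of the ambient dimension. Our lower bounds hold for every ratio and allow every user to speak in every round.
\end{abstract}

\section{Introduction}

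Differential privacy (DP)~\citep{DMNS} is the standard way to limit what an analysis reveals about any one person. In its \emph{local} model~\citep{KLNRS}, nobody is trusted with the raw data, and users randomize their own messages. A local algorithm is judged both by its accuracy and by its number of rounds, since each round means waiting for a large population of devices.

Clustering is a nonconvex task that turns out to need no interaction. After a line of interactive algorithms~\citep{NS,SK,Stemmer}, \citet{CGKM} gave a one-round algorithm for $k$-means in the unit ball of $\R^d$. It loses a factor $1+\alpha$ against any non-private algorithm and has additive error $k^{O_\alpha(1)}\sqrt{nd}\polylog(n)/\eps$. The dependence on $n$ is nearly optimal even with interaction~\citep{Stemmer}. \citet{CJN} obtained a similar guarantee concurrently, and \citet{DHS} handled other powers of the distance with a larger ratio. Principal component analysis (PCA) also needs only one round, because it depends only on the first two moments of the data.

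These problems are the cases $j=0$ and $k=1$ of \emph{projective clustering}, also called subspace clustering, in which each of the $k$ centers is a $j$-dimensional flat. The general problem is well studied without privacy~\citep{MT,EV,VX,FSS} and has been considered in the central model of DP~\citep{WWS}. In the local model, we know of no approximation guarantee with $j\ge1$ and $k\ge2$. It is therefore unclear whether the theorem of \citet{CGKM} reflects something general about clustering or something special about points. Does one round suffice for all of projective clustering, and if not, how many rounds are needed?

\subsection{Our Contributions}

We answer both questions. The objective is the sum of the $z$th powers of the distances, for any $z\in[1,2]$; thus $z=2$ extends $k$-means and $z=1$ extends $k$-median. A \emph{$(\kappa,\Delta)$-approximation} algorithm outputs, on every input and with probability at least $2/3$, a solution of cost at most $\kappa\cdot\opt+\Delta$. Throughout, $0<\eps\le1$, shared randomness is available, and
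\[ N:=\eps^2n. \]

\begin{theorem}\label{thm:one}
For any $\alpha>0$, there is a one-round $\eps$-DP $(1+\alpha,\Delta)$-approximation algorithm for projective clustering in the local model with
\[ \Delta=(2^{j+1}k)^{O_\alpha(1)}\cdot n\,(d/N)^{\min\{1/2,\ z/j\}}\cdot\polylog(n). \]
For $z=2$ and fixed $k,j,\alpha$, it runs in time $\mathrm{poly}(n,d)$.
\end{theorem}

For $j\le2z$, this is the error that \citet{CGKM} obtain for points. Beyond that dimension, interaction helps. In the next two theorems, hidden constants and the exponent of the $\polylog(n)$ factor in $\tO$ may depend on the fixed parameters.

\begin{theorem}\label{thm:many}
Fix $k,j,r$ and $\alpha>0$, and let $h=\lfloor\sqrt r\rfloor$. There is an $r$-round $\eps$-DP $(1+\alpha,\Delta)$-approximation algorithm in the local model with
\[ \Delta=\tO\big(n\,(d/N)^{h/(2h+4j+2)}\big). \]
If $r\ge16(j+1)^2$, then $\Delta=\tO(\sqrt{nd}/\eps)$ can be achieved.
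\end{theorem}

Both algorithms in fact estimate the costs of all solutions simultaneously. We make no running time claim in Theorem~\ref{thm:many}.

\begin{theorem}\label{thm:lb}
Fix integers $1\le H\le j$, $h\ge1$ and $k>Hh\lceil j/2\rceil$. Let $d>j$ and let $N$ be sufficiently large. For every $\kappa$, every $\eps$-DP $(\kappa,\Delta)$-approximation algorithm in the local model with $Hh$ rounds has
\[ \Delta=\Omega(n\,N^{-\gamma}),\qquad \gamma=\min\Big\{\frac12,\ \frac{H-1+zh}{j+1-H}\Big\}. \]
The bound $\Delta=\Omega(\sqrt n/\eps)$ holds for every $k\ge2$ and every fixed number of rounds.
\end{theorem}

Taking $H=h$ in Theorem~\ref{thm:lb} gives the following picture.

\begin{corollary}
Fix $d>j\ge1$, $k>j^3$, $\eps$, and any ratio $\kappa>1$. Let $\gamma_r$ be the supremum of all $\gamma$ for which additive error $\tO(n^{1-\gamma})$ is achievable in $r$ rounds. Then:
\begin{itemize}[nosep]
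\item $\gamma_1=\min\{1/2,z/j\}$;
\item $\gamma_r=\Theta(\min\{1,\sqrt r/j\})$, with absolute implied constants;
\item $\gamma_r<1/2$ for $r\le\lfloor j/7\rfloor^2$, and $\gamma_r=1/2$ for $r\ge16(j+1)^2$.
\end{itemize}
\end{corollary}

Separations between one round and many are known for several learning problems~\citep{KLNRS,DanF,DagF}, and \citet{JMR} proved a round hierarchy for sequentially interactive protocols using pointer chasing. Here, an unbounded hierarchy arises from a standard clustering objective.

The threshold $j=2z$ has a simple cause. At scale $t$, a flat meets about $t^{-j}$ cells of a grid, and each cell has weight $t^z$ in the cost. The noise in these cells adds up in $\ell_2$, to $t^{z-j/2}/\sqrt N$. This stays bounded as $t\to0$ exactly when $j\le2z$.

The square root of $r$ appears because an algorithm has to descend in both \emph{scale} and \emph{mass}. Let $\delta=N^{-\Theta(1/j)}$. Our main new ingredient is a procedure that improves the resolution around all flats by a factor $\delta$ per round, while ignoring a $\delta$ fraction of the mass. After $h$ rounds, it has resolved scale $\delta^h$, and we can confine all points that still matter to a region of mass about $\delta$. The procedure then starts again in that region. Reaching scale $\delta^h$ and mass $\delta^h$ thus takes $h^2$ rounds. The lower bound shows that the restarts are unavoidable: each $h$-step search can hide the start of another one, carried by a smaller mass.

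\para{Organization}
Section~\ref{sec:prelim} collects definitions and tools. Sections~\ref{sec:tree} and~\ref{sec:plates} give the one-round and many-round algorithms in low dimension, and Section~\ref{sec:high} lifts them to high dimension. Section~\ref{sec:lb} proves the lower bound, and Section~\ref{sec:conc} lists open questions. Two auxiliary proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Let $\B^d$ be the Euclidean unit ball. For a measure $\mu$, we write $\mu f=\int f\,d\mu$, and $\mu_W$ for its restriction to a set $W$. For a positive definite matrix $S$, let $\|v\|_S=\|S^{-1/2}v\|$. We assume that $\alpha$ is smaller than a suitable absolute constant. We also assume $N\ge2$, since our upper bounds are otherwise trivial.

\subsection{Projective Clustering and Cost Oracles}

A \emph{$j$-flat} is an affine subspace of dimension $j<d$, and a \emph{solution} $\cF=(F_1,\dots,F_k)$ consists of $k$ such flats. User $i$ holds $x_i\in\B^d$. The goal is to minimize $\sum_i\dist(x_i,\cF)^z$, where $\dist(x,\cF)=\min_l\dist(x,F_l)$, and $\opt$ denotes the minimum. Moving a distant flat toward the origin until it touches $\B^d$ increases none of these distances. Our algorithms therefore consider only flats that meet the unit ball, so all distances are at most $2$.

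Let $P$ be the empirical distribution of the input, and let $\cost_P(\cF)=\E_{x\sim P}\dist(x,\cF)^z$ be the normalized cost.

\begin{definition}[Cost Oracle]
A protocol is an \emph{$(\alpha,\Delta)$-cost oracle} if its transcript defines estimates $\hat c(\cF)$ such that, for every input and every fixed $\cF$, with probability at least $0.9$,
\[ |\hat c(\cF)-\cost_P(\cF)|\le\alpha\cost_P(\cF)+\Delta. \]
\end{definition}

\subsection{Coresets for Slabs}

\begin{theorem}[\citealp{EV}]\label{thm:ev}
Fix $k,m$ and $\xi>0$. For $L\ge2$, every $X\subseteq\{-L,\dots,L\}^m$ has a subset $X_0$ of size $\polylog(L)$ with the following property. For any $k$ hyperplanes and any $t\ge0$, if every point of $X_0$ is within distance $t$ of their union, then every point of $X$ is within distance $(1+\xi)t$ of it.
\end{theorem}

It follows that solutions with few outliers have few outliers \emph{in total}. The argument is akin to the sensitivity bound of \citet{VX}.

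\begin{lemma}\label{lem:outliers}
Fix $k,m$ and $\xi\in(0,1]$, and let $t\ge1/n$. Let $P$ be a finitely supported distribution on $\B^m$, and let $\mathcal V$ be any family of solutions that each satisfy $P(\dist(x,\cF)>t)\le\beta$, where $\beta>0$. Then the set
\[ W=\{x:\dist(x,\cF)>(1+\xi)t\text{ for some }\cF\in\mathcal V\} \]
has $P(W)\le\beta\polylog(n)$.
\end{lemma}

\begin{proof}
Choose a witness $\cF_x\in\mathcal V$ for each $x\in W$. Draw $M=\lceil1/(2\beta)\rceil$ independent points from $P$. Call a drawn point $x$ \emph{isolated} if $x\in W$ and the other $M-1$ points are within $t$ of $\cF_x$. The expected number of isolated points is at least $MP(W)/2$.

Round the drawn points to a grid, moving each by at most $\xi t/10$. Let $x$ be isolated. For each $F\in\cF_x$, take the hyperplane that contains $F$ and is orthogonal to the shortest segment from $x$ to $F$. After rounding, the other points are within $(1+0.1\xi)t$ of the union of these hyperplanes, while $x$ is farther than $(1+0.9\xi)t$ from it. So the rounded $x$ differs from the other rounded points, and it belongs to the subset given by Theorem~\ref{thm:ev} with parameter $\xi/2$. Hence there are at most $\polylog(n)$ isolated points.
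\end{proof}

\subsection{Privacy Model}

In each round of a local protocol, all users simultaneously publish a message. A message may depend on the user's input and private coins, the shared randomness, and all earlier rounds. The protocol is \emph{$\eps$-DP} if, for every value of the shared randomness, changing one input changes the probability of any set of transcripts by a factor of at most $e^\eps$. The output is a function of the transcript and the shared randomness. We use basic composition freely. We also use randomized response, which turns a number in $[-1,1]$ into an $\eps$-DP unbiased estimate of magnitude $O(1/\eps)$.

\subsection{Smooth Queries}

\begin{definition}[Smoothness]
A function $f\in C^\infty(\R^m)$ is \emph{$C$-smooth at $S$} if $|\partial_{v_1}\cdots\partial_{v_l}f|\le C$ everywhere, for all $0\le l\le2m$ and all vectors with $\|v_1\|_S,\dots,\|v_l\|_S\le1$.
\end{definition}

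Up to the value of the constant, smoothness at $S$ is preserved by products and implies smoothness at every $S'\preceq O(1)S$. The next lemma is a form of private kernel density estimation with random features~\citep{RR,WNM}. It is proved in Appendix~\ref{app:kde}.

\begin{lemma}\label{lem:kde}
Fix $m$ and $c$. Given a public set $W\subseteq\B^m$ and a public matrix $S\succeq n^{-4}I$, a one-round $\eps$-DP protocol outputs a family of measures on $\B^m$ with two properties. First, the family contains $P_W$ with probability at least $1-n^{-c}$. Second, for any two members $\mu,\mu'$ and any compactly supported $f$ that is $C$-smooth at $S$,
\[ |\mu f-\mu'f|\le\tO(N^{-1/2})\cdot C\cdot\frac{\vol(\supp f)}{\sqrt{\det S}}. \]
\end{lemma}

We call running this protocol \emph{querying $S$}, and we call the members of the family \emph{consistent} with the query.

\section{One Round: A Tree for Each Solution}\label{sec:tree}

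As in \citet{CGKM}, each user reports its cell at every level of a hierarchy, through the frequency oracle of \citet{BNST}. The decoding differs in two ways. We grow a separate tree for each solution, without looking at the data. We then add the errors of its leaves in $\ell_2$, as in factorization mechanisms~\citep{ENU}, and not in $\ell_1$.

\begin{theorem}\label{thm:tree}
In dimension $m$, there is a one-round $\eps$-DP $(3\alpha,\Delta)$-cost oracle with $\Delta=\sqrt k\,\alpha^{-O(m)}N^{-\min\{1/2,z/j\}}\polylog(n)$.
\end{theorem}

\begin{proof}
Let $t_0=N^{-1/\max\{j,2z\}}$. Consider the dyadic subcubes of $[-2,2)^m$ that meet $\B^m$, down to the first level with diameter at most $t_0$. There are $L=O(\log(mn))$ levels.

\para{The tree}
Given $\cF$, start at the root and split a cube $Q$ whenever $\diam Q>t_0$ and $\dist(Q,\cF)<\diam(Q)/\alpha$. The root is always split. Put $a_Q=\dist(Q,\cF)^z$ for leaves, and $a_Q=0$ for all other cubes. If $x$ lies in a leaf $Q$, then either $\diam Q\le\alpha\dist(Q,\cF)$ or $\dist(x,\cF)\le2t_0/\alpha$. Hence
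\begin{equation}\label{eq:bias}
\Big|\sum_Qa_QP(Q)-\cost_P(\cF)\Big|\le3\alpha\cost_P(\cF)+(2t_0/\alpha)^z.
\end{equation}
A leaf of diameter $t$ lies within $4t/\alpha$ of $\cF$, because its parent was split. The part of a flat that has norm at most $1+5t/\alpha$ is covered by $O(1+1/t)^j$ balls of radius $t/\alpha$. Each such leaf lies in one of the concentric balls of radius $6t/\alpha$, and by volume each of these contains at most $O(1/\alpha)^m$ cubes of diameter $t$. So there are at most $k\alpha^{-O(m)}(1+t^{-j})$ such leaves, each with $a_Q\le\min\{2,4t/\alpha\}^z$. Since $t\ge t_0/2$,
\begin{equation}\label{eq:norm}
\sum_Qa_Q^2\le k\,\alpha^{-O(m)}L\max\{1,t_0^{2z-j}\}.
\end{equation}

\para{The protocol}
Let $Z_{i,Q}$ be independent public random signs. For each level $l$, user $i$ finds the level-$l$ cube $Q$ that contains $x_i$ and sends an $(\eps/L)$-DP unbiased estimate $y_{i,l}$ of $Z_{i,Q}$. The decoder returns
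\[ \hat c(\cF)=\frac1n\sum_{i}\sum_l y_{i,l}\sum_{Q\text{ at level }l}a_QZ_{i,Q}. \]
Its mean is $\sum_Qa_QP(Q)$. Users contribute independently and $|y_{i,l}|=O(L/\eps)$, so its variance is $O(L^3\sum_Qa_Q^2/N)$. By the choice of $t_0$, both $t_0^z$ and $\max\{1,t_0^{z-j/2}\}/\sqrt N$ equal $N^{-\min\{1/2,z/j\}}$. The theorem follows from \eqref{eq:bias}, \eqref{eq:norm} and Chebyshev's inequality.
\end{proof}

\section{Many Rounds: Plates and Bumps}\label{sec:plates}

In this section, the input lies in $\B^m$, and $k,j,m,\alpha$ and the number of rounds are constants. Put
\[ \eta=N^{-1/2},\qquad J=2j+2. \]
We make polynomially many queries in total. We assume throughout that the true measure is consistent with all of them, which holds with probability at least $0.9$.

\subsection{Description and Notation}

\begin{definition}[Plate and Bump]
Let $\rho\in(0,1]$. A matrix $S$ is a \emph{$C$-plate of thickness $\rho$} if $\rho^2I\preceq S\preceq CI$ and at most $j$ of its eigenvalues exceed $C\rho^2$. A function $f$ is a \emph{$C$-bump of thickness $\rho$} if, for some such $S$ and some point $a$, it is $C$-smooth at $S$ and is supported in $\{x:\|x-a\|_S\le C\}$.
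\end{definition}

The support of a bump is within $O(\rho)$ of a $j$-flat, namely the flat through $a$ spanned by the top $j$ eigenvectors of $S$. Its extents along that flat may be very unequal. We omit $C$ from now on: a statement about bumps holds for every constant $C$, with implied constants that depend on $C$.

Fix a small constant $\xi>0$, to be chosen later. Fix also a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[1+\xi,\infty)$. Define
\[ g_{\cF,t}(x)=\chi(\|x\|)\prod_{l=1}^k\big(1-\chi(\dist(x,F_l)/t)\big). \]
For $x\in\B^m$, we have
\begin{equation}\label{eq:sandwich}
\mathbf 1[\dist(x,\cF)>(1+\xi)t]\le g_{\cF,t}(x)\le\mathbf 1[\dist(x,\cF)>t].
\end{equation}

\begin{lemma}\label{lem:expand}
If $\rho\le1$ and $2\rho\le t\le4\rho$, then $g_{\cF,t}$ is a signed sum of $2^k$ bumps of thickness at least $\rho$.
\end{lemma}

\begin{proof}
Expand the product. The term $\chi(\|x\|)$ is a bump of thickness $1$. For the term indexed by a nonempty $A\subseteq[k]$, let $\Pi_l$ be the orthogonal projection onto the normal space of $F_l$, and take
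\[ S=(k+1)\Big(I+\rho^{-2}\sum_{l\in A}\Pi_l\Big)^{-1}. \]
This is a plate of thickness $\rho$. If $\|v\|_S\le1$, then $\|v\|=O(1)$ and $\|\Pi_lv\|=O(\rho)$ for $l\in A$, so the term is smooth at $S$. Any two points of its support differ by a vector of $S$-norm $O(1)$.
\end{proof}

\subsection{Refining the Scale}

One round estimates a bump of thickness $\rho$ to within $\tO(\eta\rho^{-j})$. To do better, we need to query matrices that are aligned with the bump, and there are far too many possible alignments. However, only the part of the bump that carries data matters. We show that this part is described by $j+1$ points of a small synthetic dataset.

\para{Procedure \textsc{Refine}$(W,p,\delta,h)$}
The input is a public set $W$ with $P(W)\le p$. A \emph{candidate} is a measure on $\B^m$ that is a sum of at most $pn$ atoms of mass $1/n$. Let $\cC_i$ be the set of candidates consistent with all queries of rounds $1,\dots,i$. Below, $\rho'$ ranges over the powers of two in $[\delta^h/2,1]$. The privacy budget is split evenly among the rounds, and then among the queries of each round.
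\begin{enumerate}[nosep]
\item In round $1$, query all matrices $\rho'^2I$.
\item In round $i+1\le h$, pick any $\mu_i\in\cC_i$. Pick a set $Y_i$ of $\tO(1/\delta)$ points that meets every ellipsoid, and every difference of two ellipsoids, whose $\mu_i$-measure exceeds $\delta p$. For all $y_0,\dots,y_j\in Y_i$ and all $\rho'$, query
\[ \delta^2\sum_{l=1}^j(y_l-y_0)(y_l-y_0)^\top+\rho'^2I. \]
\item Return any $\mu\in\cC_h$.
\end{enumerate}
The set $Y_i$ exists because these ranges have constant VC dimension~\citep{HW}.

\begin{lemma}\label{lem:refine}
Let $1/n\le\delta^h\le1$. For all bumps $f$ of thickness at least $\delta^h$, the output satisfies
\[ |\mu f-P_Wf|=\tO(\delta p+\eta\delta^{1-J}). \]
If $h=1$, the error is $\tO(\eta\delta^{-j})$.
\end{lemma}

\begin{proof}
Let $\beta=\delta p+\eta\delta^{1-J}$. We show by induction that any two members of $\cC_i$ agree to within $\tO(\beta)$ on bumps of thickness at least $\delta^i$. This suffices because $P_W\in\cC_h$. Let $f$ be a bump with thickness $\rho$, plate $S$ and center $a$, and let $\rho'$ be the power of two in $(\rho/2,\rho]$.

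For $i=1$, the function $f$ is smooth at $\rho'^2I$, and its support has volume $O(\rho^{m-j})$. Lemma~\ref{lem:kde} gives error $\tO(\eta\rho^{-j})\le\tO(\eta\delta^{-j})$.

For the step from $i$ to $i+1$, put $w=\delta^i$. We may assume $\delta w\le\rho\le w$.

\para{Thickening the bump}
The matrix $S^+=S+w^2I$ is a plate of thickness $w$, and $\delta^2S^+\preceq2S$. For a suitable constant $C_1$, the function $\phi^+(x)=\chi(\|x-a\|_{S^+}/C_1)$ is a bump of thickness $w$ that equals $1$ on $\supp f$. It vanishes outside the ellipsoid $E=\{x:\|x-a\|_{S^+}\le2C_1\}$. If $E$ misses $Y_i$, then $\mu_i\phi^+\le\delta p$. In that case, by induction, every member of $\cC_i$ gives $\phi^+$, and hence $|f|$, an integral of $\tO(\beta)$, and we are done.

\para{Finding the occupied part}
Otherwise, let $F$ be the flat of the bump $f$. The ellipsoid $E$ is within $O(w)$ of $F$. Project $Y_i\cap E$ onto $F$, and choose a simplex of maximum volume among the projected points, within their affine hull. Let $y_0,\dots,y_j\in Y_i\cap E$ project to its vertices, repeating $y_0$ if there are fewer than $j+1$ vertices. By maximality, all projected points have barycentric coordinates in $[-1,1]$. So every $y\in Y_i\cap E$ can be written as
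\[ y=y_0+\sum_{l=1}^jc_l(y_l-y_0)+v,\qquad |c_l|\le1,\quad\|v\|=O(w). \]
Let $T_0=\sum_l(y_l-y_0)(y_l-y_0)^\top$ and $T=T_0+w^2I$. Then $T$ is a plate of thickness $w$, and $Y_i\cap E$ is contained in $K=\{x:\|x-y_0\|_T\le C_2\}$ for a constant $C_2$. Also $T\preceq O(1)S^+$, because the $y_l$ lie in $E$.

Let $\phi(x)=\chi(\|x-y_0\|_T/C_2)$ and $\psi=\phi^+-\phi^+\phi$. We have $0\le\psi\le\mathbf 1_{E\setminus K}$, and $E\setminus K$ misses $Y_i$, so $\mu_i\psi\le\delta p$. Both $\phi^+$ and $\phi^+\phi$ are bumps of thickness $w$, the latter with plate $T$. By induction, $\mu'\psi=\tO(\beta)$ for every $\mu'\in\cC_i$. Since $|f-f\phi|\le O(1)\psi$, it remains to compare the integrals of $f\phi$.

\para{Estimating the occupied part}
Round $i+1$ queries $\Sigma=\delta^2T_0+\rho'^2I$. We have $\Sigma\preceq T$ and $\Sigma\preceq O(1)\delta^2S^++\rho^2I\preceq O(1)S$, so $f\phi$ is smooth at $\Sigma$. Let $\tau_1^2,\dots,\tau_j^2$ be the $j$ largest eigenvalues of $T$. The support of $f\phi$ is within $O(\rho)$ of $F$. It also lies in a constant dilate of $K$, so its projection onto $F$ has $j$-dimensional volume $O(\tau_1\cdots\tau_j)$. On the other hand, $\Sigma\succeq\delta^2T/4$ and $\Sigma\succeq\rho'^2I$. Therefore
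\[ \frac{\vol(\supp f\phi)}{\sqrt{\det\Sigma}}\le\frac{O(\rho^{m-j}\tau_1\cdots\tau_j)}{\rho'^{\,m-j}(\delta/2)^j\tau_1\cdots\tau_j}=O(\delta^{-j}). \]
The round makes $\tO(\delta^{-j-1})$ queries, and splitting the budget multiplies the error of Lemma~\ref{lem:kde} by this number. So any two members of $\cC_{i+1}$ agree on $f\phi$ to within $\tO(\eta\delta^{-2j-1})\le\tO(\beta)$.
\end{proof}

\subsection{Shrinking the Mass}

Fix a scale $t\in[2\eta,2]$ and put $\rho=t/2$. We estimate the fraction of outliers $U_\cF(t)=P(\dist(x,\cF)>t)$. An additive estimate is also a good relative estimate unless this fraction is small. By Lemma~\ref{lem:outliers}, the solutions for which it is small have all their outliers in one light region, and we recurse on that region. The idea is borrowed from disagreement-based active learning~\citep{CAL}.

\para{Procedure \textsc{Outliers}$(t)$}
There is a constant number $M$ of phases, with parameters $(\delta_i,h_i)$ that satisfy $1/n\le\delta_i^{h_i}\le\rho$. Choose $\xi$ so that $(1+\xi)^{2M}\le1+\alpha$, and let $t_i=(1+\xi)^{2(i-1)}t$. Initially all solutions are \emph{alive}, $W_1=\B^m$, and $p_1=1$. Phase $i$ is as follows.
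\begin{enumerate}[nosep]
\item Run \textsc{Refine}$(W_i,p_i,\delta_i,h_i)$ to get a measure $\mu$. Let
\begin{equation}\label{eq:beta}
\beta_i=\tO(\delta_ip_i+\eta\delta_i^{1-J})\qquad\big(\text{or }\tO(\eta\delta_i^{-j})\text{ if }h_i=1\big)
\end{equation}
be the bound on $\sup_\cF|\mu g_{\cF,t_i}-P_{W_i}g_{\cF,t_i}|$ given by Lemmas~\ref{lem:expand} and~\ref{lem:refine}.
\item Every alive $\cF$ with $\mu g_{\cF,t_i}>\beta_i/\alpha$ receives the estimate $\hat U_\cF(t)=\mu g_{\cF,t_i}$ and ceases to be alive.
\item Let $W_{i+1}=\{x\in\B^m:\dist(x,\cF)>t_{i+1}\text{ for some alive }\cF\}$. Let $p_{i+1}=\tO(\beta_i)$ be the bound of Lemma~\ref{lem:outliers} for $\beta=2\beta_i/\alpha$.
\end{enumerate}
Solutions that are alive at the end receive $\hat U_\cF(t)=0$. The sets $W_i$ are determined by the transcript, so they are public.

\begin{lemma}\label{lem:phases}
For every $\cF$,
\[ (1-\alpha)\hat U_\cF(t)\le U_\cF(t)\qquad\text{and}\qquad U_\cF((1+\alpha)t)\le(1+\alpha)\hat U_\cF(t)+2\beta_M/\alpha. \]
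\end{lemma}

\begin{proof}
Assume inductively that $P(W_i)\le p_i$, and let $\cF$ be alive at the start of phase $i$. By \eqref{eq:sandwich}, the function $g_{\cF,t_i}$ vanishes on $\B^m\setminus W_i$. So $\mu g_{\cF,t_i}$ is within $\beta_i$ of $Pg_{\cF,t_i}$, which lies between $U_\cF((1+\xi)t_i)$ and $U_\cF(t_i)$.

If $\cF$ receives its estimate in this phase, then $\beta_i\le\alpha\hat U_\cF(t)$, and both claims follow. Otherwise $U_\cF((1+\xi)t_i)\le2\beta_i/\alpha$. Lemma~\ref{lem:outliers} then gives $P(W_{i+1})\le p_{i+1}$, which continues the induction. For $i=M$, the same inequality proves the claims for the solutions that remain alive.
\end{proof}

\para{Putting it Together}
It remains to choose the phases.

\begin{theorem}\label{thm:lowmany}
In constant dimension $m$, there are $\eps$-DP $(O(\alpha),\Delta)$-cost oracles
\begin{enumerate}[nosep,label=(\alph*)]
\item with $h^2$ rounds and $\Delta=\tO(N^{-h/(2h+4j+2)})$, for any fixed $h\ge1$;
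\item with $16(j+1)^2$ rounds and $\Delta=\tO(N^{-1/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a cutoff $t_0\in[2\eta,2]$, run \textsc{Outliers}$(t)$ in parallel for all scales $t=t_0(1+\alpha)^l\le2$, $l\ge0$. Splitting the budget among the $O(\log n)$ scales and the phases costs only a logarithmic factor. Return
\[ \hat c(\cF)=\sum_t\hat U_\cF(t)\,\big(t^z-(t/(1+\alpha))^z\big). \]
We have $\cost_P(\cF)=\int_0^2zs^{z-1}U_\cF(s)\,ds$, and $U_\cF$ is nonincreasing. So Lemma~\ref{lem:phases} gives
\[ (1-\alpha)\hat c(\cF)\le\cost_P(\cF)\le(1+\alpha)^{2z+1}\hat c(\cF)+O\Big(t_0^z+\sum_tt^z\beta_M(t)\Big), \]
where $\beta_M(t)$ is the last error bound at scale $t$.

(a) Let $\delta=\eta^{1/(J+h-1)}$ and $t_0=2\delta^h$. Use $h$ phases, each with parameters $(\delta,h)$. Since $\eta\delta^{1-J}=\delta^h$, equation \eqref{eq:beta} gives $\beta_i=\tO(\delta^i)$ for $i\le h$. The additive error is $\tO(\delta^h)=\tO(N^{-h/(2h+4j+2)})$.

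(b) Let $t_0=2\eta$. At scale $t=2\rho$, the first phase has parameters $(\rho,1)$, so $\beta_1=\tO(\eta\rho^{-j})$. Next, go through the values $s\in\{1,2,4,\dots\}$ with $s<j$ in decreasing order. For each $s$, run a block of $J$ phases with $\delta=\rho^{s/J}$ and $h=\lceil J/s\rceil$. Note that $1/n\le\rho^2\le\delta^h\le\rho$.

The block for $s$ starts with error bound $\tO(\eta\rho^{-2s})=\tO(\eta\delta^{-2J})$. By \eqref{eq:beta}, the bound after its $i$th phase is $\tO(\eta\delta^{i-2J})$, so the block ends with $\tO(\eta\rho^{-s})$. Hence $\beta_M(t)=\tO(\eta/t)$. Since $z\ge1$, the additive error is $\tO(\eta)$. As $s\le J/2$, the number of rounds is at most
\[ 1+\sum_sJ\lceil J/s\rceil\le1+\tfrac32J^2\sum_s\tfrac1s\le4J^2=16(j+1)^2.\qedhere \]
\end{proof}

\section{From Low to High Dimension}\label{sec:high}

\citet{CGKM} project the input once and lift the resulting clusters by averaging their points. We avoid lifting. Different groups of users use independent projections, and each candidate solution is projected down to be evaluated.

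\begin{lemma}\label{lem:lift}
There are $m=O(j/\alpha+\log(2k)/\alpha^2)$ and $G=O(k(j+1)d\log(nd))$ for which the following holds. Suppose there is an $r$-round $\eps$-DP $(O(\alpha),\Delta')$-cost oracle for $n'=\lfloor n/G\rfloor\ge1$ users in dimension $m$. Then an $r$-round $\eps$-DP protocol for $n$ users in dimension $d$ outputs estimates such that, with probability at least $0.9$, simultaneously for all $\cF$,
\[ |\hat c(\cF)-\cost_P(\cF)|\le O(\alpha)\cost_P(\cF)+O\big(\Delta'\log(nk)+1/\sqrt{n'}\big). \]
\end{lemma}

\begin{proof}
Form $G$ disjoint random groups of $n'$ users. Each group draws a public $m\times d$ matrix $\Pi$ with independent $\mathcal N(0,1/m)$ entries. It runs the oracle on the points $\Pi x_i/R$, where $R=O(\sqrt{\log(nk)})$, replacing any point outside $\B^m$ by the origin. Its estimate for $\cF$ is $R^z$ times the oracle's answer for $\Pi\cF/R$. The decoder takes the median over the groups.

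Fix $\cF$. For a point $x$ and a $j$-flat $F$, the shortest vector from $F$ to $x$ is orthogonal to $F$. Its image under $\Pi$ is therefore independent of the images of the directions of $F$. So $\dist(\Pi x,\Pi F)^2=Z\dist(x,F)^2$, where $mZ$ is chi-squared with $m-j$ degrees of freedom. Let $Z_1,\dots,Z_k$ be these factors for the flats of $\cF$. Standard tail bounds and the choice of $m$ give $\E\max_l|Z_l-1|\le\alpha/100$. Since $|Z^{z/2}-1|\le|Z-1|$,
\[ \E\,\big|\dist(\Pi x,\Pi\cF)^z-\dist(x,\cF)^z\big|\le\tfrac{\alpha}{100}\dist(x,\cF)^z. \]
By Markov's inequality, the projection preserves the cost of the group up to a factor $1\pm\alpha$ with probability $0.99$. Also with probability $0.99$, all the scaled points lie in $\B^m$ and all the scaled flats meet it. Given the groups, their runs are independent, and each is accurate for its own group with probability at least $0.88$. So at least $0.8G$ runs are accurate, except with probability $e^{-\Omega(G)}$.

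Next, suppose that $G/20$ or more groups have normalized cost above $\cost_P(\cF)+C/\sqrt{n'}$. Then so does their union. By Hoeffding's inequality for sampling without replacement and a union bound over sets of groups, this has probability at most $2^Ge^{-\Omega(C^2G)}\le e^{-G}$ for a large constant $C$. The same holds for downward deviations. Thus the median is accurate except with probability $e^{-\Omega(G)}$.

Finally, there is a net of $(nd)^{O(k(j+1)d)}$ solutions whose distance functions approximate those of all solutions to within $1/n$ on $\B^d$. Take a union bound over this net, and answer every other solution using a nearest member of the net.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:one} and~\ref{thm:many}]
Apply Lemma~\ref{lem:lift} to Theorems~\ref{thm:tree} and~\ref{thm:lowmany}, output the member of the net with the smallest estimate, and rescale $\alpha$. The lemma replaces $N$ by $\Theta(N/G)$, and $\alpha^{-O(m)}=(2^{j+1}k)^{O_\alpha(1)}$. This gives the stated errors, which are trivial if $N=O(G)$.

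It remains to bound the running time in Theorem~\ref{thm:one} for $z=2$. For fixed $k,j,\alpha$, encoding and evaluating one solution take polynomial time. We shrink the search space by PCA, following \citet{FSS}. Let $X$ be the $d\times n$ input matrix. In the same round, spend half of the budget on applying the randomizer of \citet{DJW} to $x_ix_i^\top\in\R^{d^2}$. Its output is unbiased and has bounded density on a sphere of radius $O(d/\eps)$, so it is $O(1/\eps)$-subgaussian. The symmetrized sum thus estimates $XX^\top$ to within $\Delta_0=O(\sqrt{nd}/\eps)$ in operator norm, with probability $0.99$.

Let $K=k(j+1)$ and $D=K+\lceil K/\alpha\rceil$; if $d\le D$, the net already has polynomial size. Let $V$ be the projection onto the top $D$ eigenvectors of the estimate. Let the columns of $X^*$ be the nearest points on an optimal solution $\cF^*$, so that $X^*$ has rank at most $K$. By the Eckart--Young theorem, the cost of $V\cF^*$ is at most
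\[ \|V(X-X^*)\|_F^2+\|(I-V)X\|_F^2\le\opt+K\|(I-V)X\|_{\rm op}^2\le\opt+K\Big(\frac{\opt}{D-K}+2\Delta_0\Big). \]
It therefore suffices to use a net of solutions inside the range of $V$. This net has size $n^{O(1)}$ and is independent of the randomness of the cost oracles.
\end{proof}

\section{Lower Bound}\label{sec:lb}

Our hard inputs lie exactly on $k$ hyperplanes in $\R^{j+1}$. Thus $\opt=0$, and the ratio $\kappa$ plays no role. The bound extends to larger $d$ by projecting the output onto $\R^{j+1}$. The inputs lie in a box of constant size, and we omit the rescaling into the unit ball.

\subsection{Two Tools}

The first tool says that if each round reveals at most one new secret, then the last of $r+1$ secrets stays hidden. Its proof, in Appendix~\ref{app:rounds}, is a divergence calculation in the style of \citet{DJW} and \citet{DR}.

\begin{lemma}\label{lem:rounds}
Let $\theta_1,\dots,\theta_{r+1}$ be independent, and let $P_l$ be a probability distribution determined by $\theta_{\le l}$. Suppose that for each $l\le r$, each value of $\theta_{<l}$, and each measurable $f$ with $|f|\le1$,
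\[ \E\big[(P_{r+1}f-P_lf)^2\mid\theta_{<l}\big]\le\beta. \]
Let $\pi$ be the transcript, including the shared randomness, of an $r$-round $\eps$-DP protocol on $n$ independent samples from $P_{r+1}$. Then the law of $(\theta,\pi)$ is within total variation distance $O(\sqrt{rN\beta})$ of a law that has the same marginal on $\theta$ and under which $\theta_{r+1}$ is independent of $(\theta_{\le r},\pi)$.
\end{lemma}

The second tool hides a perturbation with vanishing moments in a slab of random orientation. This device is familiar from \citet{DKS} and \citet{DagF}. The estimate we need is a form of the classical $L^2$ smoothing of the Radon transform. A \emph{random shear} is a function $\ell(u)=\langle a,u\rangle+b$ on $[0,1]^q$, with $(a,b)$ uniform in $[0,1]^{q+1}$.

\begin{lemma}\label{lem:shear}
Let $s=\lceil q/2\rceil$ and $\lambda\le1$. For $u\in[0,1]^q$, let $\nu_u$ be a signed measure of total variation $O(1)$, supported within $O(\lambda)$ of $0$, that annihilates all polynomials of degree less than $s$. Then, for every measurable $f$ with $|f|=O(1)$,
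\[ \E_\ell\Big(\iint f(u,\ell(u)+v)\,\nu_u(dv)\,du\Big)^2=O(\lambda^q). \]
\end{lemma}

\begin{proof}
Only a bounded range of the second argument of $f$ matters, so assume $\|f\|_2=O(1)$. Denote the double integral by $B(a,b)$, defined for all $(a,b)\in\R^{q+1}$. Let hats denote Fourier transforms in the last variable, and let $\varphi_u(\omega)=\int e^{i\omega v}\nu_u(dv)$. Then
\[ \hat B(a,\omega)=\int\hat f(u,\omega)\varphi_u(\omega)e^{i\omega\langle a,u\rangle}du. \]
By Taylor's theorem, $|\varphi_u(\omega)|^2=O(\min\{1,|\lambda\omega|\}^{2s})=O(|\lambda\omega|^q)$. Plancherel's identity in $a$ gives
\[ \int|\hat B(a,\omega)|^2da=\Big(\frac{2\pi}{|\omega|}\Big)^q\int|\hat f(u,\omega)\varphi_u(\omega)|^2du\le O(\lambda^q)\int|\hat f(u,\omega)|^2du. \]
Integrating over $\omega$ yields $\iint B^2\,da\,db=O(\lambda^q)$.
\end{proof}

\subsection{The Hard Distribution}

Let $q=j+1-H$, $s=\lceil q/2\rceil$, $r=Hh$, and $\lambda=c_0N^{-1/q}$ for a small constant $c_0\le1/2$. Write points as $(u,y_1,\dots,y_H)$ with $u\in\R^q$. In every measure below, $u$ is uniform on $[0,1]^q$, and we describe the rest conditionally on $u$.

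A \emph{level} is a pair $(c,i)\in[H]\times[h]$. Its secret is an independent random shear $\ell_{c,i}$. There is one extra level $(H,h+1)$, whose secret is a uniform $\zeta\in[0,1]$. We also number the levels $1,\dots,r+1$ in lexicographic order, and write $\theta_l$ for the secret of level $l$. Put
\[ A_{c,i}=\sum_{i'\le i}\lambda^{i'-1}\ell_{c,i'}(u)\qquad(0\le i\le h). \]
We use the following distributions on the line:
\begin{itemize}[nosep]
\item for $i\le h$, $\omega_{c,i}$ is uniform on the $s$ \emph{nodes} $A_{c,i}+\lambda^i\{1/s,2/s,\dots,1\}$;
\item $\omega_{H,h+1}$ is the point mass at $A_{H,h}+\lambda^h\zeta$;
\item $\sigma_c$ is uniform on $A_{c,h}+\lambda^h[0,1]$;
\item $\upsilon$ is uniform on $[0,2q+3]$, an interval that contains all these supports.
\end{itemize}
The \emph{component} of level $(c,i)$ is the distribution
\[ \Omega_{c,i}=\sigma_1\otimes\dots\otimes\sigma_{c-1}\otimes\omega_{c,i}\otimes\upsilon^{\otimes(H-c)}. \]
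Since $A_{c,i}$ is affine in $u$, each of the first $r$ components lies on $s$ hyperplanes, and the last lies on one.

\para{Decoys}
For each level $l\ge2$, we define a signed measure $\Omega'_l$ of mass one that imitates $\Omega_l$ but lives on the hyperplanes of level $l-1$. Let $I_{c,i}\nu$ be the signed measure on the nodes of $\omega_{c,i}$ that has the same moments of degree less than $s$ as $\nu$. By Lagrange interpolation, $|I_{c,i}\nu|\le O(1)\,\omega_{c,i}$ whenever $\nu$ is a distribution supported within $O(\lambda^i)$ of $A_{c,i}$.

\begin{itemize}
\item \emph{Zooming in: $l=(c,i)$ with $i\ge2$.} Obtain $\Omega'_l$ from $\Omega_l$ by replacing $\omega_{c,i}$ with $I_{c,i-1}\omega_{c,i}$. Then $|\Omega'_l|\le C\,\Omega_{l-1}$ for a constant $C$.
\item \emph{Changing direction: $l=(c,1)$ with $c\ge2$.} Let $\tilde\omega_c$ be the signed measure on $A_{c,1}+\lambda[0,1]$ whose density is a polynomial of degree less than $s$ and whose moments of degree less than $s$ match those of $\omega_{c,1}$. It is a translated and scaled copy of a fixed measure, so it has total variation $O(1)$ and density $O(1/\lambda)$. Obtain $\Omega'_l$ from $\Omega_l$ by replacing $\sigma_{c-1}\otimes\omega_{c,1}$ with $(I_{c-1,h}\sigma_{c-1})\otimes\tilde\omega_c$. Then $|\Omega'_l|\le(C/\lambda)\,\Omega_{l-1}$, for $C$ large enough.
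\end{itemize}
Set $w_1=1$. Let $w_l=w_{l-1}/C$ when zooming in, and $w_l=\lambda w_{l-1}/C$ when changing direction. Define
\[ P_l=\Omega_1+\sum_{l'=2}^{l}w_{l'}(\Omega_{l'}-\Omega'_{l'}). \]
This measure has mass one and depends only on $\theta_{\le l}$. Since $w_{l'}|\Omega'_{l'}|\le w_{l'-1}\Omega_{l'-1}$, we have $P_l\ge w_l\Omega_l\ge0$. The distribution $P_{r+1}$ lies on $rs+1\le k$ hyperplanes, and $w_{r+1}=\Theta(\lambda^{H-1})$.

\begin{lemma}\label{lem:hidden}
These distributions satisfy the hypothesis of Lemma~\ref{lem:rounds} with $\beta=O(\lambda^q)$.
\end{lemma}

\begin{proof}
Fix $l\le r$, the secrets $\theta_{<l}$, and $f$. It suffices to bound the mean square of $(\Omega_{l'}-\Omega'_{l'})f$ for each $l'>l$. We use only the randomness of $\theta_{l'-1}$ and $\theta_{l'}$, neither of which has been fixed.

Suppose $l'=(c,i)$ with $i\ge2$. Condition on all secrets except $\ell_{c,i-1}$. The difference $\Omega_{l'}-\Omega'_{l'}$ is a product in which only the $c$th factor depends on this shear. Integrate $f$ against the other factors, and substitute $y_c=A_{c,i-2}+\lambda^{i-2}y$. In the variable $y$, the factor $\omega_{c,i}-I_{c,i-1}\omega_{c,i}$ is the translate by $\ell_{c,i-1}(u)$ of a measure $\nu_u$ that does not depend on $\ell_{c,i-1}$. This measure satisfies the assumptions of Lemma~\ref{lem:shear}, which gives the bound.

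Suppose $l'=(c,1)$. The part of the difference in coordinates $c-1$ and $c$ is
\[ \sigma_{c-1}\otimes(\omega_{c,1}-\tilde\omega_c)\;+\;(\sigma_{c-1}-I_{c-1,h}\sigma_{c-1})\otimes\tilde\omega_c. \]
Apply the same argument to the first term with the shear $\ell_{c,1}$ and $y_c=y$. Apply it to the second term with the shear $\ell_{c-1,h}$ and $y_{c-1}=A_{c-1,h-1}+\lambda^{h-1}y$. In both cases, the other factors have total variation $O(1)$ and do not depend on the shear being used.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Assume first that $(H-1+zh)/q\le1/2$. Run the algorithm on $n$ samples from $P_{r+1}$, and let $\cF$ be its output. For small $c_0$, Lemmas~\ref{lem:rounds} and~\ref{lem:hidden} show that the law of $(\theta,\cF)$ is within total variation distance $0.05$ of one under which $\zeta$ is independent of $(\theta_{\le r},\cF)$.

Consider the latter law and condition on $(\theta_{\le r},\cF)$. Averaged over $\zeta$, the component $\Omega_{r+1}$ is uniform on
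\[ \{(u,y):u\in[0,1]^q,\ y_c-A_{c,h}(u)\in[0,\lambda^h]\text{ for all }c\}. \]
This set is the image of a box with sides at least $\lambda^h$ under an affine map that distorts distances by a constant factor. So a slab of width $t$ contains an $O(t/\lambda^h)$ fraction of it. For a small constant $c_1$, the set $\{x:\dist(x,\cF)\le c_1\lambda^h\}$ therefore has expected $\Omega_{r+1}$-measure at most $0.01$. By Markov's inequality, its measure is at most $0.1$ with probability at least $0.9$. Under the true law, this holds with probability at least $0.85$.

Since $P_{r+1}\ge w_{r+1}\Omega_{r+1}$, we may regard each input as drawn from $\Omega_{r+1}$ with probability $w_{r+1}$. Moreover, $nw_{r+1}=\Omega(\sqrt N)$ is large. So, with probability at least $0.95$, there are at least $nw_{r+1}/2$ such inputs, and they approximate $\Omega_{r+1}$ to within $0.1$ on all neighborhoods of all solutions. Here we use that these neighborhoods have constant VC dimension. Thus, with probability at least $0.8$, the output has cost
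\[ \Omega(nw_{r+1}\lambda^{zh})=\Omega\big(nN^{-(H-1+zh)/q}\big). \]
Since $\opt=0$ and the algorithm succeeds with probability at least $2/3$, this is a lower bound on $\Delta$.

It remains to prove the bound $\Omega(\sqrt n/\eps)$, which extends that of \citet{Stemmer} and covers the case $(H-1+zh)/q>1/2$. Let $P_1=\dots=P_r$ be the point mass at the origin. Obtain $P_{r+1}$ by moving mass $w=c_0/\sqrt N$ to the uniform distribution on $[0,1]^j\times\{\zeta\}$. Lemma~\ref{lem:rounds} applies with $\beta=4w^2$. The argument above, with the unit cube in place of the sheared box, gives $\Delta=\Omega(nw)$.
\end{proof}

\section{Conclusions and Open Questions}\label{sec:conc}

For squared distances, the one-round guarantee for $k$-means extends to flats of dimension at most four and no further. In general, $\Theta(j^2)$ rounds are necessary and sufficient to recover it.

Several questions remain. For $r\ge2$, we determine the exponent $\gamma_r$ only up to a constant factor in general, and its exact value is open. The factors hidden in Theorem~\ref{thm:many} depend badly on $k$. Can they be made polynomial, as they are in Theorem~\ref{thm:one}, and can the algorithm run in time $\mathrm{poly}(n,d)$ for fixed $k$ and $j$? Finally, our $\Omega(j^2)$ lower bound uses $\Theta(j^3)$ flats. How many rounds are needed when $k$ is an absolute constant and $j$ grows?

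\appendix

\section{Proof of Lemma~\ref{lem:kde}}\label{app:kde}

Let $K(v)=e^{-\|v\|_1}$ and $K_\mu(y)=\int K(S^{-1/2}x-y)\,\mu(dx)$. If $\omega$ has independent standard Cauchy coordinates and $b$ is uniform in $[0,2\pi]$, then
\[ K(v-y)=\E\big[2\cos(\langle\omega,v\rangle+b)\cos(\langle\omega,y\rangle+b)\big]. \]
Give user $i$ an independent public pair $(\omega_i,b_i)$. The user sends an $\eps$-DP unbiased estimate $Z_i$ of $\mathbf 1_W(x_i)\cos(\langle\omega_i,S^{-1/2}x_i\rangle+b_i)$. Then $\frac2n\sum_iZ_i\cos(\langle\omega_i,y\rangle+b_i)$ is an unbiased estimate of $K_{P_W}(y)$.

Consider a grid of mesh $1/n$ in $[-2n^2,2n^2]^m$. By Hoeffding's inequality, with probability at least $1-n^{-c}$, the estimate is accurate to $O(\sqrt{\log(n)/N})$ at every grid point. Output all measures $\mu$ on $\B^m$ of mass at most one for which $K_\mu$ matches the estimates to this accuracy. Each $K_\mu$ is $\sqrt m$-Lipschitz and is at most $e^{-n^2}$ outside the box. So any two members satisfy $\sup_y|K_\mu(y)-K_{\mu'}(y)|=\tO(N^{-1/2})$.

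Let $\mathcal D=\prod_{l=1}^m\frac12(1-\partial_l^2)$. Then $\mathcal DK$ is the point mass at the origin. For $g=f\circ S^{1/2}$, we thus have $g=K*\mathcal Dg$, and hence $\mu f=\int K_\mu(y)\,\mathcal Dg(y)\,dy$. Finally, $|\mathcal Dg|\le C$, and the support of $g$ has volume $\vol(\supp f)/\sqrt{\det S}$. \qed

\section{Proof of Lemma~\ref{lem:rounds}}\label{app:rounds}

Fix the shared randomness. We write the proof for discrete messages; in general, probabilities are replaced by densities. The probability of a partial transcript $\pi$ on inputs $x_1,\dots,x_n$ factors as $\prod_iq_i(\pi\mid x_i)$. Here $q_i$ is the probability that user $i$ sends its messages in $\pi$ when it sees the other messages in $\pi$. On transcripts of positive probability, privacy gives $q_i(\pi\mid x)/q_i(\pi\mid0)\in[e^{-\eps},e^\eps]$.

Suppose the inputs are independent samples from a distribution $Q$. Given the transcript $\pi_{<l}$ of the earlier rounds, the messages of round $l$ are independent. User $i$ sends $y$ with probability
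\[ M_Q(y)=M_0(y)\,\frac{Qa_y}{Qa},\qquad a(x)=\frac{q_i(\pi_{<l}\mid x)}{q_i(\pi_{<l}\mid0)},\qquad a_y(x)=\frac{q_i(\pi_{<l},y\mid x)}{q_i(\pi_{<l},y\mid0)}, \]
where $M_0$ is the conditional law of its message on input $0$. The functions $a$ and $a_y$ take values in $[e^{-\eps},e^\eps]$.

The real process uses $M_{P_{r+1}}$ in every round. Define an ideal process that uses $M_{P_l}$ in round $l$. In the ideal process, $(\theta_{<l},\pi_{<l})$ is independent of $\theta_{\ge l}$ for every $l\le r+1$. Bounding KL divergence by chi-squared divergence gives
\[ \mathrm{KL}(M_{P_l}\,\|\,M_{P_{r+1}})\le O(1)\sum_yM_0(y)\Big[\big((P_{r+1}-P_l)a_y\big)^2+\big((P_{r+1}-P_l)a\big)^2\Big]. \]
Both measures have mass one, so we may replace $a$ and $a_y$ by $a-1$ and $a_y-1$, which are bounded by $2\eps$. These functions and $M_0$ are determined by $\pi_{<l}$. By the hypothesis and the independence just noted, the right side has expectation $O(\eps^2\beta)$ under the ideal process. By the chain rule over $r$ rounds and $n$ users, the KL divergence of the ideal law of $(\theta,\pi)$ from the real one is $O(rN\beta)$. Pinsker's inequality completes the proof. \qed

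\end{document}
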